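# Has the Bubble Really Ended? Sharp Conditions for Two-Threshold Date-Stamping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive date-stamping opens a bubble episode when a Dickey–Fuller statistic rises above a threshold $h$. It then waits $L$ observations and closes the episode when the statistic is next below a threshold $\ell$. Sarkar and Wells (2026) propose choosing the two thresholds separately. We ask which choices keep the episode open while the bubble lasts. We assume an explosive root $1+c/n^\alpha$ with $0<\alpha<1$, conditionally Gaussian shocks with possibly nonstationary volatility, no lag augmentation, and thresholds that diverge more slowly than every power of $n$. We treat the recursive coefficient statistic and the Phillips–Wu–Yu (PWY) and Phillips–Shi–Yu (PSY) statistics. When $\ell\le h$, the episode stays open with probability tending to one if and only if
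$$Lh\,n^{1-2\alpha}+(h-\ell)\,n^{1-\alpha}\to\infty .$$
When $\liminf \ell/h>1$, the critical waiting time is $n^\alpha\log(\ell/h)/(2c)$. With the customary logarithmic wait, the estimated *collapse* fraction therefore converges to the *origination* fraction. This happens for every $\alpha$ under the Sarkar–Wells thresholds, and for every $\alpha>1/2$ under the PWY and PSY rules, contrary to existing consistency statements. In the latter case, restarting the rule reports one bubble as a number of episodes of order $n^{\alpha-1/2}/\sqrt{h\log n}$. We also find the limiting failure probability in the critical range. Taking $\ell=h-1$ removes premature closure for every $\alpha$, with no minimum duration.

## 1 Introduction

An announcement that a bubble is over can matter as much as the original warning. It tells investors and supervisors that a period of unusual risk has passed. It also fixes the duration of the episode and affects how many episodes enter the historical record. A dating procedure should not make this announcement just as prices begin to accelerate.

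The standard procedures compare a recursive right-tailed unit root statistic with a critical value. Phillips, Wu and Yu (2011) use an expanding window, with limit theory in Phillips and Yu (2009). Phillips, Shi and Yu (2015a,b) maximize over starting points in order to handle several bubbles. These rules use one threshold for both dates, together with a minimum duration of order $\log n$; see Skrobotov (2023) for a review. Sarkar and Wells (2026) argue that the two dates call for different thresholds. Their SV-ADF rule opens an episode at $\log(t)/10$ and closes it at $\log(t)/2$.

Related work studies the delay of the first alarm (Kurozumi, 2021), retrospective least-squares dates (Harvey et al., 2017; Kurozumi and Skrobotov, 2023), and confidence sets for the dates (Kurozumi and Skrobotov, 2025). Kejriwal et al. (2025) show that an abrupt crash can make least-squares dates inconsistent, by a mechanism unrelated to ours. The scale $n^{2\alpha-1}$ and a transition at $\alpha=1/2$ already appear in Pang et al. (2018), where they describe the precision of the least-squares origination date.

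Once the thresholds may differ, one has to ask which pairs are compatible. To our knowledge this question has not been studied. Existing consistency arguments show that the statistic is large at sample fractions fixed inside the bubble. The search for a collapse, however, starts only $\log n$ observations after the alarm, when the statistic is still next to the origination threshold. The answer depends on this initial stretch, and it changes the accepted conclusion even for equal thresholds.

### 1.1 Contributions

First, we determine when the bubble signal survives to the end of the bubble. For slowly diverging thresholds with $\ell\le h$, Theorem 3.3 gives a necessary and sufficient condition. It also gives the critical waiting time when $\liminf\ell/h>1$. The conditions are the same for all three detectors. They show that Theorem 4.4 of Sarkar and Wells (2026) fails for the thresholds recommended there. They also show that the consistency of the PWY and PSY collapse dates, as stated by Phillips and Yu (2009) and Phillips, Shi and Yu (2015b), fails for $\alpha>1/2$ with such thresholds and a logarithmic minimum duration. Both failures occur with independent homoskedastic Gaussian errors.

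Second, we measure the failure. Theorem 3.2 gives its limiting probability in the critical range, including the dependence on volatility. Theorem 3.4 gives the exact order of the number of episodes into which a single-threshold rule splits one bubble.

Finally, we identify a remedy that needs no knowledge of $\alpha$: put the collapse threshold slightly *below* the origination threshold. This device is the hysteresis of the Schmitt (1938) trigger. Our contribution is to show that bubble dating needs it and to find how much is enough.

Section 2 sets out the model and the rules. Section 3 states the results, Section 4 applies them to threshold selection, and Section 5 concludes. Proofs are in the Appendix.

### 1.2 Mathematical Notation

Limits are taken as $n\to\infty$, and dependence on $n$ is often suppressed. We write $\Rightarrow$ for weak convergence, $\Phi$ for the standard normal distribution function, and "w.h.p." for "with probability tending to one." The relation $Y_n\gtrsim_p a_n$ means that $Y_n>0$ w.h.p. and $a_n/Y_n=O_p(1)$. We write $Y_n\asymp_p a_n$ if also $Y_n=O_p(a_n)$.

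## 2 Recursive Detectors under Stochastic Volatility

Let $\tau_0,\tau_e,\tau_f$ be integers whose ratios to $n$ converge to $0<r_0<r_e<r_f<1$. They are the minimum window length and the two bubble dates. For $1\le t\le\tau_f$,
$$
X_t=X_{t-1}+\theta X_{t-1}\mathbf 1\{t>\tau_e\}+u_t,\qquad u_t=\sigma_t\varepsilon_t,\qquad \theta=\frac c{n^\alpha},
\tag{1}
$$
where $c>0$ and $\alpha\in(0,1)$. Put $\delta=1+\theta$.

Most results do not depend on what happens after $\tau_f$. Where they do, we consider two endings:

- A *reset* has $X_{\tau_f+1}=O_p(\sqrt n)$. This includes the PWY and PSY specification.
- A *plateau* has $X_t=X_{t-1}+u_t$ for $t>\tau_f$. This is the Sarkar–Wells specification.

Regress $\Delta X_j$ on a constant and $X_{j-1}$ over $s<j\le t$, without lag augmentation. Let $m=t-s$, let $\bar X_{s,t}$ be the mean of the regressor, and let $R_{s,t}$ be the residual sum of squares. Put
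$$
D_{s,t}=\sum_{j=s+1}^t(X_{j-1}-\bar X_{s,t})^2,\qquad
N_{s,t}=\sum_{j=s+1}^t(X_{j-1}-\bar X_{s,t})\Delta X_j .
$$
For $t\ge\tau_0$, the three detectors are
$$
\text{SV-ADF}_t=\frac{tN_{0,t}}{D_{0,t}},\qquad
\text{PWY}_t=\frac{\sqrt t\,N_{0,t}}{\sqrt{D_{0,t}R_{0,t}}},\qquad
\text{PSY}_t=\max_{0\le s\le t-\tau_0}\frac{\sqrt{t-s}\,N_{s,t}}{\sqrt{D_{s,t}R_{s,t}}}.
$$
The first is the coefficient statistic preferred by Sarkar and Wells. Their $t$-type statistic is the second.

**Assumption 1.** *For a filtration $(\mathcal F_t)$, the variable $\varepsilon_t$ is standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The volatility $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable, and $X_0$ is $\mathcal F_0$-measurable.*

**Assumption 2.** *In the Skorokhod space $D([0,1],\mathbb R^2)$,*
$$
\Big(n^{-1/2}\Big(X_0+\sum_{t\le nr}u_t\Big),\ \sigma_{\lfloor nr\rfloor\vee1}\Big)\Rightarrow(M(r),\omega(r)).
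$$
*Almost surely, $M$ is continuous and constant on no interval, $M(r_e)\ne0$, $\inf\omega>0$, and $\omega$ is continuous at $r_e$. For PSY we also require, almost surely, that $\omega$ is continuous at $r_e-r_0$ and that $M(r_e-r_0)\ne r_0^{-1}\int_{r_e-r_0}^{r_e}M$.*

This is nonstationary volatility of the kind studied by Cavaliere and Taylor (2009). The conditions on $M$ hold automatically when $X_0=o_p(\sqrt n)$ and the volatility is independent of the shocks, because $M$ is then conditionally Gaussian. The class includes volatility trends, breaks and diffusion limits, but not fixed-parameter GARCH. It overlaps with the Sarkar–Wells class, and both contain constant volatility.

### 2.1 Date-Stamping with Two Thresholds

The origination and collapse boundaries at time $t$ are $hb_t$ and $\ell b_t$, where $b_t>0$ is a common deterministic shape. Let $S_t$ be the chosen detector divided by $b_t$. With $\min\emptyset=n$, define
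$$
\hat\tau_e=\min\{t\ge\tau_0:S_t>h\},\qquad
\hat\tau_f=\min\{t\ge\hat\tau_e+L:S_t<\ell\},
\tag{2}
$$
and set $\hat r_e=\hat\tau_e/n$ and $\hat r_f=\hat\tau_f/n$.

**Assumption 3.** *The deterministic sequences $h,\ell,L$ satisfy $h,\ell\to\infty$, $h+\ell=n^{o(1)}$ and $1\le L=o(n)$, with $L$ an integer. Also $b_{\tau_e}=1$ and $\max_{\tau_0\le t<n}|\log(b_{t+1}/b_t)|=O(1/n)$.*

This covers boundaries proportional to $\log t$ or $\log\log t$. The PWY and PSY rules have $\ell=h$, and the Sarkar–Wells rule has $\ell=5h$.

## 3 Survival and Premature Collapse of the Bubble Signal

Assumptions 1–3 are in force throughout, and each result applies to all three detectors unless stated otherwise. We say that the signal *survives* on the event
$$\mathcal E_n=\{\hat\tau_f>\tau_f\}.$$
The first result reduces consistency to survival.

**Theorem 3.1.**

1. *The origination date satisfies $\hat\tau_e=\tau_e+(\log h)/(2\theta)+O_p(1/\theta)$. In particular, $\hat r_e\xrightarrow{p}r_e$.*
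2. *If the signal does not survive, it ends next to the origination date: $(\hat r_f-r_e)\mathbf 1\{\mathcal E_n^c\}\xrightarrow{p}0$.*
3. *Under a reset, $\mathbb P(\mathcal E_n,\ \hat\tau_f\ne\tau_f+1)\to0$. Under a plateau, the SV-ADF detector satisfies, on $\mathcal E_n$,*
$$\hat\tau_f-\tau_f=\frac{\tau_f}{2\ell b_{\tau_f}}\{1+o_p(1)\}.$$

In the cases of part 3, $\hat r_f$ is therefore consistent if and only if $\mathbb P(\mathcal E_n)\to1$. Under any ending, $\mathbb P(\mathcal E_n)\to0$ implies $\hat r_f\xrightarrow{p}r_e$.

To see what governs survival, note that the alarm sounds when $|X_t|$ is of order $\sqrt{nh}$. Over the next $k$ observations, the drift moves the price by about $k\theta\sqrt{nh}$ and the noise moves it by about $\sqrt k$. The two balance at $k=\nu$, where
$$
\nu=\frac1{n\theta^2h}=\frac{n^{2\alpha-1}}{c^2h}.
$$
On this scale, the waiting time and the threshold gap are
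$$
\lambda_n=\frac L\nu,\qquad \gamma_n=\frac{n\theta h}{2}\log\frac h\ell .
$$

Volatility enters through one random variable. Let $\mathcal D(a)=\min_{y}\int_a^{r_e}(M(r)-y)^2dr$ and
$$
H(a)=\frac{\omega(r_e)^2}{2}\left(\frac{r_e-a}{\mathcal D(a)\int_a^{r_e}\omega(r)^2dr}\right)^{1/2}.
$$
Define
$$
V=\frac{\omega(r_e)^2r_e}{2\mathcal D(0)}\ \ \text{(SV-ADF)},\qquad
V=H(0)\ \ \text{(PWY)},\qquad
V=\max_{0\le a\le r_e-r_0}H(a)\ \ \text{(PSY)}.
$$

**Theorem 3.2.** *Suppose $\lambda_n\to\lambda\in[0,\infty)$ and $\gamma_n\to\gamma\in\mathbb R$. Then necessarily $\alpha>1/2$, and*
$$
\mathbb P(\mathcal E_n)\to\mathbb P\Big(\inf_{v\ge\lambda}\{v+\sqrt V B(v)\}\ge-\gamma\Big),
$$
*where $B$ is a standard Brownian motion independent of $V$. For $\lambda>0$ the limit equals*
$$
\mathbb E\left[\Phi\Big(\frac{\gamma+\lambda}{\sqrt{V\lambda}}\Big)-e^{-2\gamma/V}\,\Phi\Big(\frac{\gamma-\lambda}{\sqrt{V\lambda}}\Big)\right].
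\tag{3}
$$
*For $\lambda=0$ it equals $\mathbb E\big[(1-e^{-2\gamma/V})^+\big]$.*

The conditions for survival do not involve $V$.

**Theorem 3.3.**

1. *Suppose $\ell\le h$, and put*
$$\Gamma_n=Lh\,n^{1-2\alpha}+(h-\ell)\,n^{1-\alpha}.$$
*Then $\mathbb P(\mathcal E_n)\to1$ if and only if $\Gamma_n\to\infty$, and $\mathbb P(\mathcal E_n)\to0$ if and only if $\Gamma_n\to0$.*
2. *Suppose $\liminf\ell/h>1$, and put $L^*=\log(\ell/h)/(2\theta)$. Then $\mathbb P(\mathcal E_n)\to1$ if $\liminf L/L^*>1$, and $\mathbb P(\mathcal E_n)\to0$ if $\limsup L/L^*<1$.*

**Remark 1.** For $\gamma\ge0$, the conditional survival probability in Theorem 3.2 is nonincreasing in $V$. High volatility at origination, relative to the earlier variation of the price, therefore makes premature collapse more likely. At the same thresholds, PSY is at least as exposed as PWY, because its $V$ is at least as large.

**Remark 2.** Applied work often uses a persistence filter instead of (2). Origination is then the start of the first run of $L$ values above $h$, and collapse is the start of the first later run of $L$ values below $\ell$. Short filters do not help. We still have $\hat r_f\xrightarrow{p}r_e$ if $\ell=h$ and $L=o(\nu)$, or if $\liminf\ell/h>1$ and $L=o(n^\alpha)$. This is proved in Appendix A.5.

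### 3.1 Fragmentation of a Single Bubble

A search for multiple bubbles restarts after each reported collapse. Take $\ell=h$, set $T_1=\hat\tau_e$, and define
$$
T_i'=\min\{t\ge T_i+L:S_t<h\},\qquad T_{i+1}=\min\{t>T_i':S_t>h\}.
$$
Let $J_n=\#\{i:T_i\le\tau_f\}$ be the number of episodes opened by the end of the one true bubble.

**Theorem 3.4.** *Suppose $\alpha>1/2$, $\ell=h$, $\liminf L/\log n>0$ and $L=o(\nu)$. Then*
$$
J_n\asymp_p\frac{n^{\alpha-1/2}}{\sqrt{hL}} .
$$

The reported number of bubbles thus diverges. The proof shows that all the extra episodes lie within $o_p(n)$ observations of $\tau_e$. A cluster of short episodes just before a long one need not indicate separate speculative events.

## 4 Implications for Threshold Selection

Table 1 applies Theorems 3.1 and 3.3 to the rules in use and to a simple alternative.

| Rule | Collapse threshold | Wait $L$ | $\alpha\le1/2$ | $\alpha>1/2$ |
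|---|---|---|---|---|
| Sarkar–Wells | $\ell=5h$ | order $\log n$ | $r_e$ | $r_e$ |
| PWY, PSY | $\ell=h$ | order $\log n$ | $r_f$ | $r_e$ |
| Hysteresis | $\ell=h-1$ | any $1\le L=o(n)$ | $r_f$ | $r_f$ |

*Table 1: Probability limit of $\hat r_f$. Entries $r_e$ hold under any ending. Entries $r_f$ hold under a reset, and also under a plateau for the SV-ADF detector.*

A longer wait is a poor substitute for hysteresis. With equal thresholds, a wait $L\asymp n^\beta$ with $0\le\beta<1$ still fails for every $\alpha>(1+\beta)/2$. By contrast, any positive gap $h-\ell$ of larger order than $n^{\alpha-1}$ suffices.

Under a plateau there is a good reason to want a high collapse threshold, since the delay in Theorem 3.1 is proportional to $1/\ell$. One can keep the Sarkar–Wells value of $\ell$ and raise $h$ to $\ell+1$. By (A.4) below, this postpones the alarm by $(\log5)/(2\theta)$ observations to first order.

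With constant volatility, the effect of the gap is explicit. Let $\Xi=\int_0^1(W-\int_0^1W)^2$ for a standard Brownian motion $W$. For SV-ADF, $V$ has the law of $1/(2r_e\Xi)$. The cosine expansion of $W$ gives the classical formula
$$\mathbb E e^{-z^2\Xi/2}=\prod_{j\ge1}\Big(1+\frac{z^2}{\pi^2j^2}\Big)^{-1/2}=\Big(\frac z{\sinh z}\Big)^{1/2}.$$
Hence, if $L=o(\nu)$ and $\tau_e\theta(h-\ell)\to w>0$, Theorem 3.2 gives
$$
\mathbb P(\hat\tau_f\le\tau_f)\to\left(\frac{2\sqrt w}{\sinh(2\sqrt w)}\right)^{1/2}.
$$
This limit is $0.743$, $0.383$, $0.172$ and $0.030$ at $w=1$, $4$, $9$ and $25$.

## 5 Conclusion

Origination and collapse thresholds have to be chosen jointly. In our setting, with a logarithmic minimum duration, a collapse threshold that exceeds the origination threshold by a fixed factor closes the episode almost as soon as it opens. Equal thresholds do the same when $\alpha>1/2$. A collapse threshold one unit lower avoids the problem for every $\alpha\in(0,1)$.

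The results are asymptotic and use $h\to\infty$. We report no simulations and make no claim about particular published dates. Fixed critical values, lag augmentation and non-Gaussian shocks are not covered. Neither are the boundary case $L/L^*\to1$ and the case in which $\ell/h$ tends to one from above outside the range of Theorem 3.2.

## A. Appendix

### A.1 Preliminary Bounds

All order symbols are uniform over the stated ranges of $s$, $t$ and $k$.

Assumption 2 gives $\max_t(\sigma_t+\sigma_t^{-1})=O_p(1)$. We apply every martingale inequality to the shocks obtained by truncating $\sigma_t$ to $[1/\bar\sigma,\bar\sigma]$, for a constant $\bar\sigma$. These shocks equal $u_t$ for all $t$, outside an event whose limiting probability is arbitrarily small when $\bar\sigma$ is large. Gaussian tails and Doob's inequality give
$$
\max_t|u_t|=O_p(\sqrt{\log n}),\qquad \max_t\Big|\sum_{j\le t}(u_j^2-\sigma_j^2)\Big|=O_p(\sqrt n).
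$$
During the bubble, $\delta^{-(t-\tau_e)}X_t-X_{\tau_e}$ is a martingale with variance $O(1/\theta)=o(n)$. Since $|X_{\tau_e}|\asymp_p\sqrt n$,
$$
X_t=\delta^{t-\tau_e}X_{\tau_e}\{1+o_p(1)\},\qquad\tau_e\le t\le\tau_f. \tag{A.1}
$$
Put $U_{t,k}=\sum_{j=1}^k\delta^{-j}u_{t+j}$. For $\tau_e\le t\le t+k\le\tau_f$, the model and (A.1) give
$$
X_{t+k}=\delta^k(X_t+U_{t,k}),\qquad U_{t,k}/X_t=o_p(1). \tag{A.2}
$$

Set
$$
x_t=\frac{X_t^2}{n},\qquad\kappa=\frac{\min(\alpha,1-\alpha)}4,\qquad t_1=\tau_e+\Big\lfloor\frac{\kappa\log n}{2\log\delta}\Big\rfloor .
$$
Both $\theta$ and $1/(n\theta)$ are $O(n^{-4\kappa})$, and $t_1-\tau_e=O(n^{1-4\kappa}\log n)$. On $[\tau_e,t_1]$ we have $x_t\gtrsim_p1$ and $x_t=O_p(n^\kappa)$. On $[t_1,\tau_f]$ we have $x_t\gtrsim_pn^\kappa$.

Let $Q_{s,t}=\sum_{j=s+1}^t(\Delta X_j)^2$. Dropping window subscripts, we have the identities
$$
2N=(X_t-\bar X)^2-(X_s-\bar X)^2-Q,\qquad R=Q-\frac{(X_t-X_s)^2}m-\frac{N^2}D. \tag{A.3}
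$$
The statistic on the window $(s,t]$, divided by $b_t$, is $S_{s,t}=2A_{s,t}N_{s,t}/n$, where
$$
A_{s,t}=\frac{nm}{2b_tD}\quad\text{(coefficient)},\qquad A_{s,t}=\frac{n\sqrt m}{2b_t\sqrt{DR}}\quad\text{($t$-ratio)}.
$$
Let $s_0=\tau_e-\tau_0$. Put $A_n=\max_{s\le s_0}A_{s,\tau_e}$ for PSY, and $A_n=A_{0,\tau_e}$ otherwise. This variable is $\mathcal F_{\tau_e}$-measurable.

**Lemma A.1.** *We have $A_n\asymp_p1$ and $\sigma_{\tau_e}^2A_n\Rightarrow V$. Moreover:*

*(a) $S_t=O_p(1)$ on $[\tau_0,\tau_e]$;*

*(b) $S_t=A_nx_t\{1+o_p(1)\}+O_p(\sqrt{x_t})$ on $[\tau_e,t_1]$;*

*(c) $S_t\gtrsim_pn^\kappa$ on $[t_1,\tau_f]$.*

*Proof.* Consider windows with $t\le\tau_e$ and $m\ge\tau_0/2$. Since $M$ is continuous and constant on no interval, compactness and Assumption 2 give $D\asymp_pn^2$. Also $Q=\sum\sigma_j^2+O_p(\sqrt n)\asymp_pn$. By (A.3), $N=O_p(n)$ and $R=Q-O_p(1)$. This proves (a).

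By continuous mapping, $a\mapsto A_{\lfloor na\rfloor,\tau_e}$ converges weakly on $[0,r_e-r_0/2]$, jointly with $\sigma_{\tau_e}$, to a positive continuous function. Multiplied by $\omega(r_e)^2$, this function is $H(a)$ for the $t$-ratio and $\omega(r_e)^2(r_e-a)/(2\mathcal D(a))$ for the coefficient. The claims about $A_n$ follow.

Now let $t\in[\tau_e,t_1]$ and $m\ge\tau_0$. By (A.1), the observations with $j>\tau_e$ contribute

- $O_p(n^{(1+\kappa)/2}/\theta)=o_p(n^{3/2})$ to $\sum X_{j-1}$,
- $O_p(n^{1+\kappa}/\theta)=o_p(n^2)$ to $\sum X_{j-1}^2$,
- $O_p((t_1-\tau_e)\log n+\theta n^{1+\kappa})=o_p(n)$ to $Q$.

Thus $\bar X_{s,t}=\bar X_{s,\tau_e}+o_p(\sqrt n)$. By (A.3), $2N=X_t^2+O_p(\sqrt n|X_t|)$ and $R=Q-O_p(n^{2\kappa})$. Hence $A_{s,t}=A_{s,\tau_e}\{1+o_p(1)\}$. For PSY, only $o(n)$ starting points are added after $\tau_e$, so continuity of the limit function gives $\max_sA_{s,t}=A_n\{1+o_p(1)\}$. This proves (b).

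For (c) it is enough to take $s=0$. By (A.1),
$$
\bar X=O_p\Big(\sqrt n+\frac{|X_t|}{n\theta}\Big),\qquad D=O_p\Big(n^2+\frac{X_t^2}\theta\Big),\qquad R\le Q=O_p(n+\theta X_t^2).
$$
So $2N=X_t^2\{1+o_p(1)\}$, and both types of statistic satisfy $S_{0,t}\gtrsim_px_t/(1+n^{-4\kappa}x_t)\gtrsim_pn^\kappa$. ∎

### A.2 Proof of Theorem 3.1

Define the stopping time $T=(\hat\tau_e\vee\tau_e)\wedge t_1$. By Lemma A.1(a,c), w.h.p. $T=\hat\tau_e>\tau_e$ and $S_{T-1}\le h<S_T$. Part (b) then gives $x_T\xrightarrow{p}\infty$. Since $x_{T-1}/x_T\xrightarrow{p}1$, part (b) and (A.1) yield
$$
x_T=\frac h{A_n}\{1+o_p(1)\},\qquad S_{T+k}=h\delta^{2k}\{1+o_p(1)\},\quad-1\le k\le t_1-T. \tag{A.4}
$$
Part 1 follows by taking logarithms in (A.1). We also obtain, w.h.p.,
$$t_1-T\ge\frac{\kappa\log n}{3\theta}. \tag{A.5}$$

By Lemma A.1(c), w.h.p. no collapse is declared in $[t_1,\tau_f]$. Since $t_1/n\to r_e$, part 2 follows.

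For part 3, note that $\hat\tau_e+L<\tau_f$ w.h.p. Write $X_*=X_{\tau_f}$, whose magnitude exceeds any fixed power of $n$ w.h.p.

Under a reset, every window $(s,\tau_f+1]$ with $m\ge\tau_0$ has $X_s$, $\bar X$ and $X_{\tau_f+1}$ of order $o_p(|X_*|)$. It also has $Q\ge X_*^2\{1+o_p(1)\}$. By (A.3), $S_{\tau_f+1}<0$ w.h.p.

Under a plateau, fix $C$ and let $t=\tau_f+k$ with $1\le k\le Cn/\ell$. Then $X_t=X_*\{1+o_p(1)\}$, $Q_{0,t}=o_p(X_*^2)$, and
$$
\sum_{j\le t}X_{j-1}^2=X_*^2\Big(k+\frac1{2\theta}\Big)\{1+o_p(1)\},\qquad\bar X_{0,t}=O_p\Big(|X_*|\frac{k+1/\theta}n\Big).
$$
Since $k+1/\theta=o(n)$, the coefficient detector satisfies
$$S_t=\frac{\tau_f\{1+o_p(1)\}}{b_{\tau_f}(2k+1/\theta)}.$$
Finally, $1/\theta=o(n/\ell)$, and $b_{\tau_f}$ is bounded away from $0$ and $\infty$. For large $C$, the first value below $\ell$ therefore occurs at the stated date. ∎

### A.3 Increments of the Detector

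The error in (A.4) is too large to decide whether $S_t$ recrosses $h$. We need an expansion whose error is small relative to each increment.

Add one observation $(X_{j-1},\Delta X_j)$ to a window. The mean changes by $(X_{j-1}-\bar X)/(m+1)$. The sum $D$ increases by at most $(X_{j-1}-\bar X)^2$, and $Q$ increases by $(\Delta X_j)^2$. The sum $R$ increases by at most the squared prediction error of the old fit.

For windows with $m\ge\tau_0$ that end in $[\tau_e,t_1]$, the predicted value is
$$\frac{X_t-X_s}m+\frac ND(X_{j-1}-\bar X)=O_p(n^{(3\kappa-1)/2})=o_p(1).$$
At the left end, $(\Delta X_j)^2=O_p(\log n)$. At the right end, $(\Delta X_j)^2=O_p(\log n+\theta^2n^{1+\kappa})$. Using $n^{\kappa-1}+\theta^2n^\kappa=O(\theta n^{-3\kappa})$, the one-step changes have the following $O_p$ orders:
$$
\begin{array}{l|ccc}
&\bar X&Q&\log A\\\hline
\text{left end}&n^{-1/2}&\log n&n^{-1}\log n\\
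\text{right end}&n^{(\kappa-1)/2}&\theta n^{1-3\kappa}&\theta n^{-3\kappa}
\end{array}\tag{A.6}
$$

The PSY maximum acquires a new window at each date. The next lemma shows that these windows play no role near the alarm.

**Lemma A.2.** *For PSY, w.h.p. $S_t=\max_{s\le s_0}S_{s,t}$ for all $t\in[T-1,t_1]$.*

*Proof.* Let $K=\lfloor n^{1-3\kappa}\rfloor$ and $G=X_{s_0}-\bar X_{s_0,\tau_e}$. Assumption 2 gives $|G|\asymp_p\sqrt n$.

On $[s_0-K,s_0]$, continuity of $\omega$ gives $\sigma_j=\sigma_{s_0-K}+o_p(1)$. By Doob's inequality, the increments of $X$ on this interval differ by $o_p(\sqrt K)$ from those of $\sigma_{s_0-K}$ times a standard Gaussian random walk. Read backwards, that walk has a maximum and an absolute minimum that are both $\gtrsim_p\sqrt K$. So, whichever sign $G$ has, the point $s'\in[s_0-K,s_0]$ minimizing $GX_{s'}$ satisfies
$$G(X_{s_0}-X_{s'})\gtrsim_p\sqrt{nK}.$$

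Now let $s_0<s\le t-\tau_0$. Since $s-s_0\le t_1-\tau_e=o(K)$, Doob's inequality gives $X_s-X_{s_0}=o_p(\sqrt K)$. By (A.3) and the first row of (A.6),
$$
2N_{s',t}-2N_{s,t}=(X_s-X_{s'})(X_s+X_{s'}-2\bar X_{s,t})+O_p(Kn^{\kappa/2}).
$$
The second factor is $2G+o_p(\sqrt n)$. The product is thus $\gtrsim_pn^{1-3\kappa/2}$, which dominates the remainder $O_p(n^{1-5\kappa/2})$.

On the stated range, $2N_{s,t}=X_t^2\{1+o_p(1)\}=O_p(n^{1+\kappa})$. Hence $\log(N_{s',t}/N_{s,t})\gtrsim_pn^{-5\kappa/2}$. By (A.6), $\log(A_{s',t}/A_{s,t})=O_p(n^{-3\kappa}\log n)$, which is smaller. So w.h.p. $S_{s',t}>S_{s,t}$ for all such $s$ and $t$. ∎

**Lemma A.3.** *Uniformly over $T-1\le t<t+k\le t_1$,*
$$
\frac12\log\frac{S_{t+k}}{S_t}=k\theta+\frac{U_{t,k}}{X_t}+o_p(1)\Big(k\theta+\Big|\frac{U_{t,k}}{X_t}\Big|\Big).
$$

*Proof.* Let $s\le s_0$. By (A.3) and the second row of (A.6),
$$
2N_{s,t+k}-2N_{s,t}=(X_{t+k}-X_t)(X_{t+k}+X_t-2\bar X_{s,t})+O_p(k\theta n^{1-3\kappa}).
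$$
The values $X_t$ and $X_{t+k}$ have the same sign w.h.p., and their magnitudes are $\gtrsim_p\sqrt{nh}$. Since $\bar X_{s,t}=O_p(\sqrt n)$, the product equals $(X_{t+k}^2-X_t^2)\{1+o_p(1)\}$.

Put $y=X_{t+k}^2/X_t^2$. By (A.2), w.h.p. $y\ge1/2$ throughout. Dividing by $2N_{s,t}=X_t^2\{1+o_p(1)\}$ gives
$$
\frac{N_{s,t+k}}{N_{s,t}}=y\Big\{1+o_p(1)\frac{y-1}y+O_p(k\theta n^{-3\kappa})\Big\}.
$$
Here $|y-1|/y\le\min(1,2|\log y|)$ and $k\theta=O(\log n)$. Taking logarithms and using (A.6) for $A$,
$$
\log\frac{S_{s,t+k}}{S_{s,t}}=\log y+o_p(1)(|\log y|+k\theta).
$$
The bound is uniform in $s$, so it passes to the maximum over the fixed set $s\le s_0$. By Lemma A.2, it holds for all three detectors. Finally, (A.2) gives $\frac12\log y=k\log\delta+\log(1+U_{t,k}/X_t)$ with $U_{t,k}/X_t=o_p(1)$. ∎

Define
$$
Z_t=\frac{\log(S_t/h)}{2\nu\theta},\qquad\xi_{t,k}=\frac{\operatorname{sgn}(X_t)\,U_{t,k}}{\sqrt\nu}.
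$$
The collapse condition $S_t<\ell$ becomes $Z_t<-\gamma_n$.

Call $t\in[T,t_1]$ an *upcrossing* if $S_{t-1}\le h<S_t$. By (A.4), all upcrossings satisfy $t-T=o_p(1/\theta)$ and $X_t^2=(nh/A_n)\{1+o_p(1)\}$. Since $\theta\sqrt{\nu nh}=1$, Lemma A.3 gives, uniformly over upcrossings $t$ and $k\le t_1-t$,
$$
Z_{t+k}=Z_t+\frac k\nu+\sqrt{A_n}\,\xi_{t,k}+o_p(1)\Big(\frac k\nu+|\xi_{t,k}|\Big). \tag{A.7}
$$
Applied to the step from $t-1$ to $t$, the same lemma bounds the overshoot:
$$
0<Z_t=O_p\big(\nu^{-1}+\sqrt{\nu^{-1}\log n}\big). \tag{A.8}
$$

We also need a bound over the whole horizon. For a martingale $(Y_k)$ with $Y_0=0$ and positive nonincreasing weights $w_k$, the Hájek–Rényi inequality (Chow, 1960) states that
$$\mathbb P\big(\max_kw_k|Y_k|>\eta\big)\le\eta^{-2}\sum_kw_k^2\,\mathbb E(Y_k-Y_{k-1})^2 .$$
With $Y_k=\xi_{T,k}$ and $w_k=(k/\nu+g)^{-1}$ for $g>0$, the right side is at most $\bar\sigma^2/(\eta^2g)$. By (A.7), w.h.p. $Z_{T+k}\ge k/(2\nu)-2\sqrt{A_n}|\xi_{T,k}|$ for all $k\le t_1-T$. Since $A_n=O_p(1)$,
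$$
\lim_{g\to\infty}\liminf_{n\to\infty}\mathbb P\Big(Z_{T+k}\ge\frac{k/\nu-g}4\ \text{ for all }0\le k\le t_1-T\Big)=1. \tag{A.9}
$$

### A.4 Proof of Theorem 3.2

We have $\lambda_n\ge c^2hn^{1-2\alpha}$ and $h\to\infty$, so $\alpha>1/2$. Then $\nu=n^{2\alpha-1-o(1)}$, and the overshoot (A.8) is $o_p(1)$. Also $\nu\theta\to0$. By (A.5), $T+\nu v_0<t_1$ w.h.p. for any fixed $v_0$.

Put $B_n(v)=\operatorname{sgn}(X_T)\,\nu^{-1/2}\sum_{j\le\nu v}\varepsilon_{T+j}$. This process is independent of $\mathcal F_T$ and converges weakly to $B$. The difference $\xi_{T,\lfloor\nu v\rfloor}-\sigma_{\tau_e}B_n(v)$ is a martingale. Its predictable variation on $[0,v_0]$ is at most
$$v_0\max_{j\le\nu v_0}(\delta^{-j}\sigma_{T+j}-\sigma_{\tau_e})^2,$$
which is $o_p(1)$ because $\omega$ is continuous at $r_e$. The difference is therefore uniformly $o_p(1)$. By (A.7) and Lemma A.1,
$$
Z_{T+\lfloor\nu v\rfloor}\Rightarrow v+\sqrt VB(v)\quad\text{on }[0,v_0], \tag{A.10}
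$$
with $B$ independent of $V$.

For $v_0>\lambda$, the minimum of the limit process over $[\lambda,v_0]$ has no atoms. Hence
$$
\mathbb P\Big(\min_{L\le k\le\nu v_0}Z_{T+k}\ge-\gamma_n\Big)\to\mathbb P\Big(\min_{\lambda\le v\le v_0}\{v+\sqrt VB(v)\}\ge-\gamma\Big).
$$
Apply (A.9) with $g=v_0-4|\gamma|-4$, together with Lemma A.1(c). The limiting probability that $S_t<\ell$ somewhere in $(T+\nu v_0,\tau_f]$ then vanishes as $v_0\to\infty$. This proves the convergence.

Given $V$, a Brownian motion with unit drift and variance rate $V$, started at $y$, stays nonnegative with probability $(1-e^{-2y/V})^+$. For $\lambda=0$, take $y=\gamma$. For $\lambda>0$, integrate over $y\sim\mathcal N(\gamma+\lambda,V\lambda)$ and complete the square to obtain (3). ∎

### A.5 Proof of Theorem 3.3 and Remark 2

*Part 1.* For $\ell\le h$,
$$h-\ell\le h\log(h/\ell)\le(h/\ell)(h-\ell).$$
Along any subsequence on which $\Gamma_n$ is bounded, $h/\ell\to1$. So $\Gamma_n$ tends to $0$, or to $\infty$, exactly when $\lambda_n+\gamma_n$ does.

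Suppose $\lambda_n+\gamma_n\to\infty$. The event in (A.9) increases with $g$, so it holds w.h.p. with $g=\lambda_n+\gamma_n$. Then $Z_{T+k}\ge-\gamma_n/4\ge-\gamma_n$ for $L\le k\le t_1-T$. With Lemma A.1(c), this gives $\mathbb P(\mathcal E_n)\to1$.

Every subsequence has a further subsequence along which either $\lambda_n+\gamma_n\to\infty$ or $(\lambda_n,\gamma_n)\to(\lambda,\gamma)\in[0,\infty)^2$. In the second case the limit in Theorem 3.2 is less than one, and it is zero exactly when $\lambda=\gamma=0$. Both equivalences follow.

*Part 2.* Suppose $L\le(1-\epsilon)L^*$ for some $\epsilon>0$. Since $L^*=o(\theta^{-1}\log n)$, (A.5) gives $T+L\le t_1$ w.h.p. By (A.4),
$$S_{T+L}\le h(\ell/h)^{1-\epsilon}\{1+o_p(1)\},$$
which is below $\ell$ w.h.p.

If instead $\liminf L/L^*>1$, then $\delta^{2L}\ge(\ell/h)^{1+\epsilon}$ for some $\epsilon>0$ and all large $n$. By (A.4) and Lemma A.1(c), w.h.p. $S_t>\ell$ throughout $[T+L,\tau_f]$.

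*Remark 2.* In the first case, (A.10) applies. Almost surely, its limit has in $(0,1)$ an interval of strictly positive values followed by an interval of strictly negative values. Since $L/\nu\to0$, w.h.p. both required runs occur by time $T+\nu$.

In the second case, choose $\epsilon>0$ with $e^{4\epsilon}<\liminf\ell/h$. By (A.4), w.h.p. $h<S_{T+k}<\ell$ for all $k\in[\epsilon/\theta,2\epsilon/\theta]$. Since $L=o(1/\theta)$, this interval contains both runs.

In each case, Lemma A.1(a) rules out an origination before $\tau_e$. Hence $\hat r_f\xrightarrow{p}r_e$. ∎

### A.6 Proof of Theorem 3.4

We must show that $J_n\asymp_p\lambda_n^{-1/2}$, where $\lambda_n\to0$. By Lemma A.1(c), w.h.p. $J_n\ge1$ and every $T_i\le\tau_f$ is an upcrossing. By (A.5), w.h.p. all these times satisfy $T_i+\nu<t_1$. Their overshoots (A.8) are $O_p(\sqrt{\lambda_n})$.

Fix $\epsilon>0$. For large $n$, choose an event $\Omega_n$ of probability at least $1-\epsilon$ on which the following hold:

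- the statements above are true, with a fixed constant in the overshoot bound, and $S_t>h$ on $[t_1,\tau_f]$;
- the volatility truncation is inactive, and $A_n$ lies in a fixed compact subset of $(0,\infty)$;
- the $o_p(1)$ term in (A.7) is at most $\frac12\min(1,\sqrt{A_n})$ in absolute value.

Write $\xi_k=\xi_{T_i,k}$. Considering the two signs of $\xi_k$ in (A.7), we find constants $\beta,\beta'>0$ such that, on $\Omega_n$, for $i\le J_n$ and $k\le t_1-T_i$,
$$
\xi_k\ge-\beta k/\nu\ \Longrightarrow\ Z_{T_i+k}\ge0\ \Longrightarrow\ \xi_k\ge-\beta'\big(k/\nu+\sqrt{\lambda_n}\big). \tag{A.11}
$$

The estimates for a single episode below use the truncated shocks. They are conditional on $\mathcal F_{T_i}$, on the event $\{T_i\le t_1\}$; we do not condition on $\Omega_n$. The increments of $\xi$ are conditionally Gaussian with variance at most $\bar\sigma^2/\nu$. For $k\le\nu$ and large $n$, the variance is at least $1/(2\bar\sigma^2\nu)$, because $\delta^\nu\to1$.

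*Upper bound.* Let $\zeta_i$ be the first $k\in[L,n-T_i]$ with $\xi_k<-\beta k/\nu$, and set $\zeta_i=\infty$ if there is none. With $a=2\beta/\bar\sigma^2$, the process $\exp\{-a(\xi_k+\beta k/\nu)\}$ is a supermartingale. Its maximal inequality, applied from time $L$, gives
$$
\mathbb P(\zeta_i=\infty)\ge\mathbb E\big(1-e^{-a\xi_L^+}\big)\ge a\,\mathbb E\xi_L^+-\tfrac12a^2\,\mathbb E\xi_L^2 .
$$
Here $\mathbb E\xi_L=0$, $\mathbb E\xi_L^2\asymp\lambda_n$ and $\mathbb E\xi_L^4=O(\lambda_n^2)$. Hölder's inequality gives
$$2\,\mathbb E\xi_L^+=\mathbb E|\xi_L|\ge(\mathbb E\xi_L^2)^{3/2}(\mathbb E\xi_L^4)^{-1/2}.$$
So $\mathbb P(\zeta_i=\infty)\ge c_1\sqrt{\lambda_n}$ for a constant $c_1>0$.

By (A.11), on $\Omega_n\cap\{J_n>J\}$ the events $\{T_i+\zeta_i\le T_{i+1}\le t_1\}$ occur for all $i\le J$. The $i$th event is $\mathcal F_{T_{i+1}}$-measurable. Given $\mathcal F_{T_i}$, its probability is at most $1-c_1\sqrt{\lambda_n}$. Therefore, unconditionally,
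$$
\mathbb P(J_n>J)\le\epsilon+\exp\big(-c_1J\sqrt{\lambda_n}\big). \tag{A.12}
$$

*Lower bound.* Put $Y_k=\xi_k+\beta'(k/\nu+\sqrt{\lambda_n})$, and let $E_i$ be the event that $Y_k\ge0$ for all $L\le k\le\nu$. On $\Omega_n\cap\{J_n=i\}$, episode $i$ cannot close before $t_1$, since another would then open. By (A.11), $E_i$ occurs. Let $q$ be its conditional probability.

Choose $a'>0$ with $a'^2/(4\bar\sigma^2)\ge a'\beta'+1$. Then $\exp(-a'Y_k-k/\nu)$ is a submartingale for $k\le\nu$. Stop it at the first $k\ge L$ with $Y_k<0$, or at $\lfloor\nu\rfloor$ if that comes first. On $E_i$, the stopped value is at most $e^{-1/2}$. Off $E_i$, it is at most $e^{a'\Lambda}$, where
$$\Lambda=|\xi_L|+\max_{k\le\nu}|\xi_k-\xi_{k-1}| .$$
Sub-Gaussian tail bounds give $\mathbb E\Lambda^2=O((L+\log n)/\nu)=O(\lambda_n)$ and $\mathbb Ee^{2a'\Lambda}=O(1)$. By Cauchy–Schwarz, $\mathbb E(e^{a'\Lambda}-1)=O(\sqrt{\lambda_n})$. Optional stopping now gives
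$$
e^{-a'\beta'\sqrt{\lambda_n}}\le qe^{-1/2}+(1-q)+O(\sqrt{\lambda_n}).
$$
Thus $q\le C_1\sqrt{\lambda_n}$ for a constant $C_1$. A union bound over $i\le J$ yields, unconditionally,
$$
\mathbb P(J_n\le J)\le\epsilon+C_1J\sqrt{\lambda_n}. \tag{A.13}
$$

Since $\epsilon$ is arbitrary, (A.12) and (A.13) show that $J_n\asymp_p\lambda_n^{-1/2}=n^{\alpha-1/2}/(c\sqrt{hL})$. ∎
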